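# Support recovery for diffusions with more active parameters than observation time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $d$-dimensional ergodic diffusion, observed on $[0,T]$, whose drift is an $s$-sparse combination of $p$ known bounded vector fields. Existing theory treats $T$ as a sample size and requires $s$ to be smaller than $T$. We show that this is not the true limit. In fixed dimension $d\ge3$, the horizon needed to recover a support whose coefficients exceed $\gamma$ is of order
$$\gamma^{-2}\log p+(s\log p)^{1-2/d},$$
up to logarithmic factors in the second term. For $d\le2$ that term is at most polylogarithmic. The upper bound holds for every bounded dictionary under a population restricted eigenvalue condition, and extends to systems of arbitrary dimension with local interactions. It is attained in polynomial time by an adaptive Lasso with nested sample splitting, which is also asymptotically normal with the oracle variance. In much of this range the maximum likelihood estimator can fail even when it is given the true support.

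## 1 Introduction

Stochastic differential equations describe molecules in rough energy landscapes, tracers in turbulent flows and large systems of interacting units. In such applications the drift is expanded in a rich dictionary, and one wants to learn from a single trajectory which terms are present.

We study the model
$$dX_t=-b_{\theta_0}(X_t)\,dt+dW_t,\qquad b_\theta=\phi_0+\sum_{j=1}^p\theta^j\phi_j, \tag{1.1}$$
where $W$ is a $d$-dimensional Brownian motion, the vector fields $\phi_j$ are known, and $(X_t)_{t\in[0,T]}$ is observed. The support $\mathcal S$ of $\theta_0$ has at most $s$ elements, and $p$ may be much larger than $d$.

Error bounds for the Lasso are available for Ornstein–Uhlenbeck processes [GM19, CMP20, DJ26] and for general drifts [CMP25, APP24]. Support recovery for linear equations goes back to [BIM10]. The closest work, and our starting point, is that of Marushkevych, Pina and Podolskij [MPP25]. They prove that the adaptive Lasso of [Zo06] is sign consistent and asymptotically normal in (1.1), given a consistent pre-estimator, an adaptive irrepresentable condition and a concentration hypothesis. With model constants of order one, they need $s^2\log p=o(T)$ for the first property and $s^2\log s=o(\sqrt T)$ for the second.

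A central concern of [MPP25] is how large $s$ may be when $p\gg d$. The analogy with regression [Wa09] suggests that the answer is $s\approx T$. We show that, up to logarithms, the answer is
$$s\log p\approx T^{d/(d-2)}.$$
In three dimensions, nearly $T^3$ coefficients can be selected without error, each estimated with the variance given by the Fisher information of the true submodel. Theorems 2.1 and 2.2 prove sign consistency and asymptotic normality in this range, with neither an irrepresentable nor a partial orthogonality condition. Theorem 2.4 shows that no estimator improves the exponent.

The proof has two parts.

*The design.* We couple the path with about $T^{d/(d-2)}$ independent points from the invariant law. The exponent $d-2$ is familiar from the estimation of invariant measures [DR07, WZ23, DGNT24]. The coupling makes it available uniformly over function classes that have no smoothness. It uses the soft local times of Popov and Teixeira [PT15]; see also [CT16].

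*The noise.* The Brownian motion that perturbs the score also generates the design. This causes a bias similar to the one in dynamic panels [Ni81], and it is large enough to ruin the oracle maximum likelihood estimator (Proposition 3.2). A good design is therefore not sufficient. We remove the bias by a recursion over subsets of time blocks. The recursion combines the reweighting of [Zh13] with an iterated form of cross-fitting [Ch18], and its expansion over distinct blocks is related to higher-order influence functions [Ro08]. A different correction for time series is developed in [DJM23].

Section 2 contains the main results and Section 3 gives examples. The coupling is constructed in Section 4, and the auxiliary results are proved in Section 5.

### 1.1 Notation

We write $v^j$ for the coordinates of $v$, $e_j$ for the canonical basis and $\star$ for transposition. The vector $v_{\mathcal S}$ is $v$ with its entries outside $\mathcal S$ set to zero, and $\operatorname{ave}$ denotes an arithmetic mean. Throughout,
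$$N:=s\log p,\qquad 1\le s\le p,\qquad N\ge16 .$$
On $\mathbb R^p$ we use the norm and the cone
$$\|v\|_\sharp:=\|v\|_2+s^{-1/2}\|v\|_1,\qquad \mathcal K:=\{v:\|v\|_1\le7\sqrt s\,\|v\|_2\}.$$
The dual norm is $\|\cdot\|_\flat\le\|\cdot\|_2$. We have $\|v\|_\sharp\le 2\|v\|_2$ for $s$-sparse $v$, and $\|v\|_\sharp\le8\|v\|_2$ on $\mathcal K$. Sorting the coordinates by size and grouping them $s$ at a time shows that
$$\text{every } v \text{ is a sum of $s$-sparse vectors } v_l \text{ with } \textstyle\sum_l\|v_l\|_2\le\|v\|_\sharp. \tag{1.2}$$
For a symmetric matrix $D$ put $[D]:=\sup\{|u^\star Dv|:\|u\|_\sharp,\|v\|_\sharp\le1\}$. Then $\|Dv\|_\flat\le[D]\|v\|_\sharp$, and by polarisation $[D]\le2\sup_{\|v\|_\sharp\le1}|v^\star Dv|$.

Unless stated otherwise, constants $c,c_1,\dots$ and those hidden in $\lesssim$ depend only on the number $A$ introduced below.

### 1.2 Model and assumptions

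The state space is $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The $\phi_j$ are Lipschitz, but their Lipschitz constants play no role. The process is stationary, with invariant law $\mu$ and semigroup $P_t$.

Let $\Phi=(\phi_1,\dots,\phi_p)$, and let $R_i(x)\in\mathbb R^p$ be the $i$-th row of $\Phi(x)$. Put
$$L_i:=\sup_x\|R_i(x)\|_\infty,\qquad C_\infty:=\mathbb E[\Phi(X_0)^\star\Phi(X_0)].$$
We assume the following for some $A\ge2$, $\tau>0$ and $r\ge2$.

**Assumption $(\mathcal A_1)$ (mixing).** For all $t>0$,
$$\beta(t):=\int\sup_B|P_t(x,B)-\mu(B)|\,\mu(dx)\le Ae^{-t/\tau}.$$

**Assumption $(\mathcal A_2)$ (smoothing).** For all $i\le d$, all $x$, all $t>0$ and all Borel sets $B\subset\mathbb R^p$,
$$P_t(x,\{R_i\in B\})\le A\,(1\vee\tau/t)^{r/2}\,\mu(R_i\in B).$$

**Assumption $(\mathcal A_3)$ (dictionary).** We have $\sum_iL_i^2\le A$. Moreover, $v^\star C_\infty v\le A\|v\|_2^2$ for $s$-sparse $v$, and $v^\star C_\infty v\ge\|v\|_2^2/A$ for $v\in\mathcal K$.

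**Remark 1.1.** Assumption $(\mathcal A_2)$ is a heat kernel bound. One should think of $r$ as the number of coordinates on which a row of $\Phi$ depends, so that $r=d\vee2$ for an unrestricted dictionary (Proposition 3.1). Assumption $(\mathcal A_3)$ concerns only the population matrix, which may be singular. It holds for every $p$ for a uniformly bounded orthonormal system in fixed dimension. No bound on the size or smoothness of the drift is imposed.

## 2 Main results

We first define the estimator. Let $M=\lceil\log_4N\rceil$, $K=2M$ and $[K]=\{1,\dots,K\}$. Divide $[0,T]$ into $K+1$ equal intervals and discard the last fraction $1/\log N$ of each. This leaves blocks $I_0,\dots,I_K$ of a common length $T_0$, and $(M+1)T_0\ge T/4$. Set
$$C_k=\frac1{T_0}\int_{I_k}\Phi^\star\Phi(X_t)\,dt,\qquad y_k=-\frac1{T_0}\int_{I_k}\Phi(X_t)^\star\big(dX_t+\phi_0(X_t)dt\big).$$
Then
$$y_k=C_k\theta_0-\epsilon_k,\qquad \epsilon_k:=\frac1{T_0}\int_{I_k}\Phi(X_t)^\star dW_t .$$
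We write $\bar C,\bar y,\bar\epsilon$ for the averages over $k\in[K]$, and $D_k:=C_0-C_k$.

Fix tuning parameters $\lambda,\kappa>0$. For $w\in\{0,1\}^p$, let $\operatorname{Lasso}(D,y,w)$ be any minimiser of
$$\tfrac12\theta^\star D\theta-y^\star\theta+\lambda\textstyle\sum_jw^j|\theta^j|,$$
or zero if there is none. We define an estimate $\widehat\theta_J$ for every $J\subset[K]$ with $|J|\ge M$. If $|J|=M$, it is the ordinary Lasso, $\operatorname{Lasso}(\bar C,\bar y,\mathbf 1)$. If $|J|>M$, then
$$\begin{aligned}
\widehat y_J&=\operatorname{ave}_{k\in J}\big(y_k+D_k\widehat\theta_{J\setminus k}\big),\\
w_J^j&=\mathbf 1\big\{|\operatorname{ave}_{k\in J}\widehat\theta^{\,j}_{J\setminus k}|\le\kappa\lambda\big\},\\
\widehat\theta_J&=\operatorname{Lasso}(C_0,\widehat y_J,w_J).
\end{aligned}\tag{2.1}$$
The final estimator $\widehat\theta$ is $\widehat\theta_{[K]}$ with all entries of modulus at most $\kappa\lambda$ set to zero. Computing it requires at most $2^K\le4N$ convex programs, and it uses neither $\tau$ nor $r$.

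The point of (2.1) is that block $k$ is always paired with an estimate that has seen this block only through the initial Lasso. The influence of the initial Lasso will decay geometrically.

**Theorem 2.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. There are $c_1,c_2$, depending only on $A$, with the following property. Let $\lambda=c_1\sqrt{\log p/T}$, $\kappa=512A$ and $\varepsilon\in[1/p,1/2]$. If*
$$\min_{j\in\mathcal S}|\theta_0^j|\ge2\kappa\lambda\qquad\text{and}\qquad T\ge c_2\,\tau\,N^{1-2/r}\log^3(N/\varepsilon), \tag{2.2}$$
*then, with probability at least $1-\varepsilon$,*
$$\operatorname{sign}(\widehat\theta)=\operatorname{sign}(\theta_0)\qquad\text{and}\qquad\|\widehat\theta-\theta_0\|_\infty\le49A\lambda.$$

*Proof.* For later use we take any $\delta\le1/(1024A)$ and assume
$$T\ge c\,\tau\,\delta^{-2}N^{1-2/r}\log^3\big(N/(\delta\varepsilon)\big) \tag{2.3}$$
with $c$ large. The theorem corresponds to $\delta=1/(1024A)$.

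*Step 1: independent blocks.* The gaps between the blocks have length $t_0=T/((K+1)\log N)$. Replace the blocks by independent copies one at a time, starting from the last. By the Markov property this changes their joint law by at most $K\beta(t_0)\le\varepsilon/4$ in total variation. Since $C_k,y_k,\epsilon_k$ are functions of block $k$, we may assume at this cost that the blocks are independent.

Let $\Omega_k=\{[C_k-C_\infty]\le\delta\}$. By Proposition 5.1 and (2.3), the events $\Omega_0,\dots,\Omega_K$ all hold with probability at least $1-\varepsilon/4$. On $\Omega_k$,
$$v^\star C_kv\ge(1/A-64\delta)\|v\|_2^2\ge\|v\|_2^2/(2A),\qquad v\in\mathcal K. \tag{2.4}$$
On $\Omega_0$, let $H$ be the $p\times p$ matrix equal to $(C_0^{\mathcal{SS}})^{-1}$ on $\mathcal S\times\mathcal S$ and to zero elsewhere. Since $\|y_{\mathcal S}\|_2\le2\|y\|_\flat$,
$$\|Hy\|_\sharp\le8A\|y\|_\flat\ \text{ on }\Omega_0,\qquad \|HD_kv\|_\sharp\le16A\delta\|v\|_\sharp\ \text{ on }\Omega_0\cap\Omega_k. \tag{2.5}$$

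*Step 2: an ideal recursion.* Put $\xi_J=0$ for $|J|=M$, and
$$\xi_J=\operatorname{ave}_{k\in J}\big(-\epsilon_k+D_kH\xi_{J\setminus k}\big)\quad\text{for }|J|>M. \tag{2.6}$$
Let $o_J=\theta_0+H\xi_J$. These are the iterates one would obtain by starting at $\theta_0$ and fitting the true support without penalty.

On $\Omega_0$ the vectors $e_j$, $He_j$ and $e_j-HC_0e_j$ depend only on block $0$ and have $\sharp$-norm $\lesssim1$. Apply Lemma 5.2 to them with $q=8\log p$, and use Markov's inequality. There are at most $12pN\le12p^3$ variables to control. For $c_1$ large, outside a further event of probability $12p^{-5}\le\varepsilon/4$, we therefore have for all $J$
$$\|\bar\epsilon\|_\infty\le\lambda/4,\qquad\|H\xi_J\|_\infty\le\lambda/4,\qquad\|(I-C_0H)\xi_J\|_\infty\le\lambda/4. \tag{2.7}$$

*Step 3: contraction.* On the event just constructed, we claim that
$$\|\widehat\theta_J-o_J\|_\sharp\le48A\lambda\sqrt s\;4^{M-|J|}. \tag{2.8}$$
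For $|J|=M$, apply Lemma 5.3 with $D=\bar C$, $o=\theta_0$, $\zeta=-\bar\epsilon_{\mathcal S^c}$, $e=-\bar\epsilon_{\mathcal S}$ and $F=\mathcal S$.

Now let $|J|>M$, and let $\rho\le48A\lambda\sqrt s$ be the bound (2.8) at level $|J|-1$. From (2.1) and (2.6),
$$\widehat y_J-C_0o_J=\zeta+e,\qquad\zeta=(I-C_0H)\xi_J,\qquad e=\operatorname{ave}_{k\in J}D_k(\widehat\theta_{J\setminus k}-o_{J\setminus k}).$$
Here $\zeta_{\mathcal S}=0$, $\|\zeta\|_\infty\le\lambda/4$ and $\|e\|_\flat\le2\delta\rho\le\lambda\sqrt s/4$.

Let $F$ be the set of indices at which $w_J$ differs from the indicator of $\mathcal S^c$. By (2.7), $\operatorname{ave}_k o_{J\setminus k}$ is within $\lambda/4$ of $\theta_0$ in every coordinate. Together with the signal condition, this gives
$$|\operatorname{ave}_{k\in J}(\widehat\theta_{J\setminus k}-o_{J\setminus k})^j|\ge\kappa\lambda/2,\qquad j\in F.$$
Hence $\lambda\sqrt{|F|}\le2\rho/\kappa\le\lambda\sqrt s$. Lemma 5.3 yields
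$$\|\widehat\theta_J-o_J\|_\sharp\le32A(4\delta+2/\kappa)\rho\le\rho/4,$$
which proves (2.8).

For $J=[K]$ the bound (2.8) is at most $48A\lambda\sqrt s/N$. With (2.7) we obtain $\|\widehat\theta_{[K]}-\theta_0\|_\infty\le49A\lambda<\kappa\lambda$. Thresholding therefore removes exactly the coordinates outside $\mathcal S$, and the theorem follows. We also record that
$$\|\widehat\theta-o_{[K]}\|_2\lesssim(NT)^{-1/2}. \tag{2.9}$$
∎

The next result gives asymptotic normality in essentially the same range.

**Theorem 2.2.** *Consider a sequence of models satisfying $(\mathcal A_1)$–$(\mathcal A_3)$ with $A$ fixed. Choose $\lambda,\kappa$ as in Theorem 2.1 and assume the signal condition in (2.2). Suppose that*
$$N\to\infty\qquad\text{and}\qquad\tau N^{1-2/r}\log^3N=o(T).$$
*For deterministic unit vectors $\alpha$ supported in $\mathcal S$, let $\mathfrak s^2=\alpha^\star(C_\infty^{\mathcal{SS}})^{-1}\alpha$. Then*
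$$\sqrt T\,\mathfrak s^{-1}\alpha^\star(\widehat\theta-\theta_0)\to_D\mathcal N(0,1).$$
*The same holds if $\mathfrak s$ is computed from $C_0$ and the support of $\widehat\theta$.*

*Proof.* Let $\delta=\varepsilon\to0$ so slowly that $\varepsilon\ge1/p$ and (2.3) holds. By (2.6) and (2.9), with probability tending to one,
$$\alpha^\star(\widehat\theta-\theta_0)=-(H\alpha)^\star\bar\epsilon+\operatorname{ave}_{k\in[K]}(HD_kH\alpha)^\star\xi_{[K]\setminus k}+O\big((NT)^{-1/2}\big).$$
As in Step 1, we may treat the blocks as independent when bounding remainders. Condition on blocks $0$ and $k$, and use (2.5) and Lemma 5.2 with $q=2$. On $\bigcap_l\Omega_l$, each term of the average has $L^2$-norm $\lesssim\delta/\sqrt T$, and hence so does the average.

Define $H_\infty$ from $C_\infty$ as $H$ was defined from $C_0$. Since $H-H_\infty=H(C_\infty-C_0)H_\infty$, we have $\|(H-H_\infty)\alpha\|_\sharp\lesssim\delta$ on $\Omega_0$. Another use of Lemma 5.2 gives, with $v=H_\infty\alpha$,
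$$\sqrt T\alpha^\star(\widehat\theta-\theta_0)=-\sqrt T\,v^\star\bar\epsilon+o_{\mathbb P}(1).$$
The leading term is the terminal value of a continuous martingale with quadratic variation
$$\frac{T}{KT_0}\,v^\star\bar Cv=\mathfrak s^2+o_{\mathbb P}(1).$$
As $\mathfrak s^2\in[1/A,A]$, the martingale central limit theorem applies. The last assertion follows from Theorem 2.1 and $\alpha^\star H\alpha=\mathfrak s^2+O(\delta)$. ∎

**Remark 2.3.** For bounded $\tau$ and fixed $r>2$, both theorems allow $s\log p$ to reach $T^{r/(r-2)}$ up to logarithms. For $r=2$, the time condition in (2.2) is only $T\gtrsim\tau\log^3(N/\varepsilon)$. The dimension $d$ enters only through the assumptions. If all $d$ rows of the dictionary have entries of order one, the theorems should be applied to $\Phi/\sqrt d$. In the original units the signal threshold is then $\sqrt{\log p/(dT)}$.

We now show that both conditions in (2.2) are needed.

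**Theorem 2.4.** *Let $d\ge3$, $p\ge4s$ and $N_0:=s\log(p/s)\ge8$. There is a smooth dictionary on $\mathbb T^d$, with $\phi_0=0$, such that $(\mathcal A_1)$–$(\mathcal A_3)$ hold for every $\theta$, with $r=d$ and with $A,\tau$ depending only on $d$, and which has the following property. If $T\ge1$ and $\gamma>0$ satisfy*
$$T\le\frac{\log p}{4\gamma^2}\qquad\text{or}\qquad T\log(2+\gamma^2T)\le c_d\,N_0^{1-2/d},$$
*where $c_d>0$ depends only on $d$, then every estimator $\widehat{\mathcal S}$ satisfies*
$$\max_{|\mathcal S|=s}\mathbb P_{\gamma\mathbf 1_{\mathcal S}}(\widehat{\mathcal S}\ne\mathcal S)\ge1/2 .$$

*Proof.* Constants may depend on $d$ in this proof.

*Step 1: the dictionary.* For $n\ge c\,s\log(ep/s)$, there is a matrix $\Sigma\in\{\pm1\}^{n\times p}$ with
$$\big|\,n^{-1}\|\Sigma v\|_2^2-\|v\|_2^2\big|\le\|v\|_2^2/128\quad\text{for all $2s$-sparse } v,$$
by [FR13, Theorem 9.2]. Take $n=m^d\asymp N_0$ and index the rows by $z\in\{0,\dots,m-1\}^d$.

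Let $\psi$ be a smooth divergence-free field with $\int\|\psi\|_2^2=1$, supported in the ball of radius $1/8$ at the centre of the unit cube. Set
$$\psi_z(x)=\psi(mx-z),\qquad\phi_j=\sum_z\Sigma_{zj}\psi_z .$$
Every $b_\theta$ is divergence-free, so $\mu$ is uniform, and Proposition 3.1(a) gives $(\mathcal A_1)$ and $(\mathcal A_2)$. Moreover $C_\infty=\Sigma^\star\Sigma/n$, and $[C_\infty-I]\le1/128$ by (1.2). This gives $(\mathcal A_3)$.

We use Fano's inequality in the following form, as in [YB99]. For a finite set $\Theta$ of hypotheses and any law $\mathbb Q$, the maximal error probability is at least
$$1-\frac{\max_{\theta\in\Theta}\mathrm{KL}(\mathbb P_\theta|\mathbb Q)+\log2}{\log|\Theta|}.$$

*Step 2: the first condition.* Take the supports $\{1,\dots,s-1,j\}$ for $s\le j\le p$, and let $\mathbb Q$ correspond to $\{1,\dots,s-1\}$. By Girsanov's theorem each divergence equals $T\gamma^2/2\le\frac18\log p$. Since $\log|\Theta|\ge\frac34\log p$ and $p\ge eN_0>21$, the error is at least $1/2$.

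*Step 3: few cells are visited.* Let $V_z=\int_0^T\|\psi_z(X_t)\|_2^2dt$ and $\mathcal V=\#\{z:V_z>0\}$. Choose a smooth $f$ with values in $[0,1]$, equal to one on the central ball of radius $1/8$ and to zero outside the concentric ball of radius $1/4$. Put $F(x)=\sum_zf(mx-z)$. Then $b_\theta^\star\nabla F=0$, so the drift of $F(X)$ is $\frac12\Delta F(X)=O(m^2)$, whatever the size of $\theta$.

Between visits to the supports of two different $\psi_z$, the process $F(X)$ makes an upcrossing of $[0,1]$. As $F\ge0$, the number of upcrossings is at most $\int_0^T\chi_t\,dF(X_t)$, where $\chi$ is the predictable indicator of the upcrossing periods. Therefore
$$\mathbb E_\theta\mathcal V\lesssim1+Tm^2\lesssim TN_0^{2/d}. \tag{2.10}$$

*Step 4: the second condition.* For $a\in\mathbb R^n$, let $\mathbb P^a$ be the law of the path when $b=\sum_za_z\psi_z$. Then
$$\frac{d\mathbb P^a}{d\mathbb P^0}=\exp\sum_z\Big(a_zZ_z-\frac{a_z^2V_z}2\Big),\qquad Z_z=-\int_0^T\psi_z(X_t)^\star dX_t .$$
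Let $\mathbb Q$ be the mixture of the $\mathbb P^a$ under $a\sim\mathcal N(0,\sigma^2I)$. Completing the square gives
$$\log\frac{d\mathbb P^a}{d\mathbb Q}\le\frac{\|a\|_2^2}{2\sigma^2}+\frac12\sum_z\log(1+\sigma^2V_z).$$
For $\theta=\gamma\mathbf 1_{\mathcal S}$ we have $a=\Sigma\theta$ and $\|a\|_2^2\le2ns\gamma^2$. Choose
$$\sigma^2=8ns\gamma^2/N_0,\qquad\varrho=2+4\sigma^2T/N_0\lesssim2+\gamma^2T.$$
On the visited cells use $\log(1+x)\le\log\varrho+x/\varrho$. Since $\mathbb E_\theta\sum_zV_z=T$,
$$\mathrm{KL}(\mathbb P_\theta|\mathbb Q)\le\frac{N_0}8+\frac{N_0}8+\frac{\log\varrho}2\,\mathbb E_\theta\mathcal V .$$
By (2.10), this is at most $3N_0/8$ when $c_d$ is small. Since $\log\binom ps\ge N_0\ge8$, Fano's inequality completes the proof. ∎

**Corollary 2.5.** *Fix $d\ge3$ and sufficiently large $A,\tau$. Consider all models on $\mathbb T^d$ that satisfy $(\mathcal A_1)$–$(\mathcal A_3)$ with $r=d$ and have $\min_{j\in\mathcal S}|\theta_0^j|\ge\gamma$. Let $T^*$ be the infimum of the horizons at which the support can be recovered with probability at least $3/4$ in all of them. For $p\ge4s$, $\gamma\le1$ and $N$ large,*
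$$\frac{\log p}{\gamma^2}+\frac{N^{1-2/d}}{\log^2N}\ \lesssim\ T^*\ \lesssim\ \frac{\log p}{\gamma^2}+N^{1-2/d}\log^3N,$$
*with constants depending only on $d,A,\tau$.*

*Proof.* Combine Theorems 2.1 and 2.4. Note that $N_0\ge N/(1+\log s)$, and that $\log(2+\gamma^2T)\lesssim\log N$ for $T\le N$. ∎

**Remark 2.6.** We do not determine the power of the logarithm. The lower bound is a worst case over dictionaries, while the upper bound holds for each of them. The tuning requires the bounds $A$ and $s$, and continuous observation is assumed throughout.

## 3 Examples

### 3.1 Models satisfying the assumptions

When $|\mathcal S|\gg T$, the signal condition forces $\|\theta_0\|_2$ to be large, so the assumptions must allow large drifts. Part (a) below covers every incompressible flow and every bounded potential, however rough. Part (c) covers interacting systems of any dimension.

**Proposition 3.1.** *Let $b=b_{\theta_0}$ be smooth and $\Lambda\ge1$. In cases (a) and (b), Assumptions $(\mathcal A_1)$ and $(\mathcal A_2)$ hold with $r=d\vee2$ and with $A,\tau$ depending only on $d,\Lambda$.*

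*(a) The state space is $\mathbb T^d$, and the invariant density takes values in $[1/\Lambda,\Lambda]$.*

*(b) The state space is $\mathbb R^d$ and $b(x)=x+\nabla U(x)+v(x)$. Here $U$ and $v$ are smooth, $|U|\le\Lambda$ and $\operatorname{div}(e^{-\|x\|_2^2-2U}v)=0$. The functions $U,v,\phi_1,\dots,\phi_p$ vanish for $\|x\|_2\ge\Lambda$.*

*In case (c), Assumption $(\mathcal A_2)$ holds for every $\tau\ge1$, with $A$ depending only on $r,\Lambda$.*

*(c) The state space is $\mathbb T^d$, $\max_i\|b^i\|_\infty\le\Lambda$, and each row $R_i$ depends on at most $r$ coordinates.*

*Proof.* For (a) and (b) we use the argument of Nash [Na58], which is known to be insensitive to divergence-free drifts. In case (a), define $U_1$ by $\mu=e^{-2U_1}dx$. In case (b), we have $\mu\propto e^{-\|x\|_2^2-2U}dx$, and we put $U_1=U+\chi\|x\|_2^2/2$. Here $\chi$ is a fixed smooth cutoff equal to one on $\{\|x\|_2\le\Lambda+1\}$.

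In both cases $\mathfrak m=e^{-2U_1}dx$ is comparable to Lebesgue measure. Consider
$$\varrho=e^{2U_1}\operatorname{div}\big(e^{-2U_1}(b-\nabla U_1)\big).$$
This function vanishes in case (a). In case (b) it vanishes on $\{\|x\|_2\le\Lambda+1\}$ and is a fixed bounded function elsewhere. Hence $P_t$ and its $\mathfrak m$-adjoint have norm at most $e^{ct}$ on $L^\infty$ and on $L^1(\mathfrak m)$. Along either semigroup,
$$\frac d{dt}\|f_t\|_{L^2(\mathfrak m)}^2=-\|\nabla f_t\|_{L^2(\mathfrak m)}^2+\int\varrho f_t^2\,d\mathfrak m .$$
Nash's inequality $\|f\|_2^{2+4/d}\le c(\|\nabla f\|_2^2+\|f\|_2^2)\|f\|_1^{4/d}$ now bounds both semigroups from $L^1$ to $L^2$ by $ct^{-d/4}$ for $t\le1$. By duality and the Markov property, the Lebesgue transition density is at most $c(1\wedge t)^{-d/2}$.

This proves $(\mathcal A_2)$ in case (a). In case (b), the set $\{R_i\in B\}$ either lies in the ball of radius $\Lambda$ or contains its complement. The density of $\mu$ is bounded below on the ball, and the measure of the complement is bounded below, so $(\mathcal A_2)$ follows again.

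For $(\mathcal A_1)$, note that $\mu$ is a bounded perturbation of a uniform or Gaussian law, so it satisfies a Poincaré inequality. Thus $\|P_tf\|_{L^2(\mu)}\le e^{-c't}$ for $f=\mathbf 1_B-\mu(B)$. In case (a), the density bound at time one gives $|P_{1+t}f|\le ce^{-c't}$. In case (b), it gives for every $\rho>0$
$$|P_{1+t}f(x)|\le ce^{\rho^2-c't}+P_1(x,\{\|y\|_2>\rho\}).$$
The last term has $\mu$-integral at most $ce^{-\rho^2/2}$, and it suffices to take $\rho^2=c't/2$.

For (c), lift the process to $\mathbb R^d$. Fix a set $I$ of at most $r$ coordinates and a time $t\le1$. Let $\mathbb P'$ be the law obtained by deleting the drift of these coordinates. The density of $X_t^I$ at $y$ is the Gaussian density multiplied by $\mathbb E'[d\mathbb P/d\mathbb P'\mid X^I_t=y]$.

Under this conditioning, $dX_u^I=\frac{y-X_u^I}{t-u}du+d\widetilde W_u$ for a Brownian motion $\widetilde W$. By Girsanov's formula,
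$$\log\frac{d\mathbb P}{d\mathbb P'}=-\int_0^t(b^I)^\star d\widetilde W+O\big(1+\|y-x^I\|_2+\zeta\big),$$
where $\zeta=\int_0^1\|B_u\|_2(1-u)^{-1}du$ for a standard Brownian bridge $B$. Minkowski's inequality gives $\|\zeta\|_{L^q}\le c\sqrt q$, so $\zeta$ has all exponential moments. By the Cauchy–Schwarz and Jensen inequalities, the conditional expectation lies between $e^{-c(1+\|y-x^I\|_2)}$ and $e^{c(1+\|y-x^I\|_2)}$.

After periodisation, the density of $X^I_t$ is at most $ct^{-r/2}$, and it is bounded below at $t=1$. The Markov property extends the upper bound at time one to all later times. Stationarity transfers the lower bound to the marginal of $\mu$. ∎

### 3.2 Failure of the oracle maximum likelihood estimator

Oracle properties are usually proved by comparison with the maximum likelihood estimator $\check\theta$ on the true support. That route is closed here.

**Proposition 3.2.** *Fix $d\ge3$. Let $s=p=m^d$, where $m\to\infty$ along powers of two, and suppose that*
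$$s^{1-2/d}\log^4s\ll T\ll s^{2-2/d}.$$
*For any $\theta_0$ with full support, there are models satisfying $(\mathcal A_1)$–$(\mathcal A_3)$ with $r=d$, fixed $A,\tau$ and $C_\infty=I$, such that for some $c>0$*
$$\liminf\,\mathbb P\big(\check\theta^1-\theta_0^1\ge c\,s^{1-1/d}/T\big)>0 .$$
*In particular, $\sqrt T(\check\theta^1-\theta_0^1)$ is not tight.*

For $s\asymp T$ this error has order $T^{-1/d}$. It reverses the sign of a negative coefficient at the signal level (2.2), while Theorems 2.1 and 2.2 still apply to $\widehat\theta$.

*Proof.* Let $\varphi\ge0$ be smooth and compactly supported in the open unit cube, with $\int\|\nabla\varphi\|_2^2=1$. Use the construction in Theorem 2.4 with $\psi=\nabla\varphi$ and with a Hadamard matrix $\Sigma$ whose first column is $\mathbf 1$. Take $\phi_0=-\Phi\theta_0$. Under $\theta_0$ the process is then a Brownian motion on $\mathbb T^d$, and $C_\infty=I$.

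Put $Z_z=\int_0^T\psi_z(X_t)^\star dW_t$ and $U_z=sV_z/T-1$. The likelihood separates over the cells, so
$$\check\theta^1-\theta_0^1=-\frac1s\sum_z\frac{Z_z}{V_z}=-\frac1T\sum_zZ_z+\frac1T\sum_z\frac{Z_zU_z}{1+U_z}. \tag{3.1}$$
The first term is $O_{\mathbb P}(T^{-1/2})$. The numbers $1+U_z$ are the eigenvalues of the empirical Gram matrix on $[0,T]$. Hence $\max_z|U_z|\to0$ in probability by Proposition 5.1.

Let $u_z$ be the mean-zero solution of $-\frac12\Delta u_z=\|\psi_z\|_2^2-1/s$. Testing this equation against $u_z$ and using the Sobolev inequality gives
$$\|u_z\|_{L^2}+\|\nabla u_z\|_{L^2}\lesssim s^{-1/2}m^{-1}.$$
By Itô's formula,
$$\frac Ts\,U_z=\int_0^T\nabla u_z(X_t)^\star dW_t+u_z(X_0)-u_z(X_T).$$
Therefore $\|U_z\|_{L^2}\lesssim m^{-1}\sqrt{s/T}\lesssim1$. The Burkholder–Davis–Gundy inequality then gives $\|Z_z\|_{L^4}\lesssim\sqrt{T/s}$, so $\|Z_zU_z\|_{L^{4/3}}\lesssim1/m$. Integration by parts yields
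$$\mathbb E[Z_zU_z]=s\int\psi_z^\star\nabla u_z+O\Big(\frac1{m\sqrt T}\Big)=\frac{c_\varphi+o(1)}m,\qquad c_\varphi=2\int\varphi\|\nabla\varphi\|_2^2>0 .$$

Thus $B=\frac ms\sum_zZ_zU_z$ has mean tending to $c_\varphi$, while $\frac ms\sum_z|Z_zU_z|$ is bounded in $L^{4/3}$. By Hölder's inequality, $\liminf\mathbb P(B>c_\varphi/2)>0$. Since $s^{1-1/d}/T\gg T^{-1/2}$, the right side of (3.1) equals $s^{1-1/d}T^{-1}(B+o_{\mathbb P}(1))$. ∎

## 4 Concentration through coupling

The following theorem takes the place of a concentration hypothesis. Closely spaced observations are strongly dependent, but as an unordered set they are close to an independent sample.

**Theorem 4.1.** *Assume $(\mathcal A_1)$. Let $R$ be a measurable $\mathbb R^p$-valued function satisfying the bound in $(\mathcal A_2)$, and let $\nu$ be the law of $R(X_0)$. Let $\delta\in(0,1/20]$, $\varepsilon\in(0,1/2]$, $h>0$ and $n\ge2$ satisfy*
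$$n\ge c\,\delta^{-2}\log^2(n/\varepsilon)\,(1\vee\tau/h)^{r/2} \tag{4.1}$$
*with $c$ large. Then $X$ can be coupled with i.i.d. variables $Y_k\sim\nu$ so that, with probability at least $1-\varepsilon$, simultaneously for all $f\ge0$,*
$$\sum_{k\le(1-5\delta)n}f(Y_k)\ \le\ \sum_{k=1}^nf(R(X_{kh}))\ \le\sum_{k\le(1+5\delta)n}f(Y_k).$$

For $h=T/n$ and fixed $r>2$, condition (4.1) allows $n$ to reach $(T/\tau)^{r/(r-2)}$ up to logarithms.

*Proof.* *Step 1: construction.* We use the following fact [PT15, Proposition 4.1]. Let $\Pi$ be a Poisson process on $\mathbb R^p\times\mathbb R_+$ with intensity $\nu\otimes dt$, and let $g$ be a probability density with respect to $\nu$. Let $\eta$ be the least number for which the graph of $\eta g$ meets a point of $\Pi$, and let $Z$ be the first coordinate of that point. Then $\eta\sim\mathrm{Exp}(1)$ and $Z\sim g\nu$ are independent. The other points, lowered by $\eta g$, form a copy of $\Pi$ independent of $(\eta,Z)$.

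Let $g(x,\cdot)$ be a jointly measurable $\nu$-density of $R(X_h)$ given $X_0=x$. Draw $X_0\sim\mu$. At step $k$, apply the fact to the remaining points and to $g(X_{(k-1)h},\cdot)$, obtaining $(\eta_k,Z_k)$. Then use fresh randomness to draw $X_{kh}$ from its conditional law given $X_{(k-1)h}$ and $R(X_{kh})=Z_k$.

The resulting chain has the correct law, and the $\eta_k$ are i.i.d. and independent of it. After $n$ steps, the points used are those on or under the graph of
$$G(z)=\sum_{k=1}^n\eta_k\,g(X_{(k-1)h},z).$$

*Step 2: concentration of $G$.* Put $\ell=\log(n/\varepsilon)$, $\omega=1\vee\tau/h$ and $Q=P_h$. Condition (4.1) implies $\omega\le n$. By $(\mathcal A_1)$, we may choose $1\le m\lesssim\ell\omega$ with $n\beta((m+1)h)\le\varepsilon/48$.

For fixed $z$, write
$$g=g(\cdot,z),\qquad u=\sum_{l=0}^{m-1}Q^lg,\qquad\bar g=Q^mg,$$
so that $Qu=u-g+\bar g$. As a function of $z$, $Q^lg$ is a conditional density of $R(X_{(l+1)h})$. By $(\mathcal A_2)$ and Fubini's theorem, for $\nu$-almost every $z$ we have, $\mu$-almost everywhere,
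$$0\le g\le u\le B:=A\sum_{l=1}^m\Big(1\vee\frac{\tau}{lh}\Big)^{r/2}.$$
Since $r\ge2$,
$$B\le A\big(m+\omega^{r/2}(1+\log\omega)\big)\lesssim\ell\,\omega^{r/2}.$$
Hence (4.1) gives $\delta^2n/B\ge4\ell$.

Let $a=\pm\delta/B$ and $w=1+au$. The product $\prod_{k=1}^nw(X_{kh})/Qw(X_{(k-1)h})$ has mean one. For either sign,
$$\log\frac w{Qw}\ \ge\ \frac{a(g-\bar g)}w\ \ge\ \frac{ag}{1\pm\delta}-a\bar g .$$
Also $\log\mathbb Ee^{x\eta_k}\le x/(1-x)$ for $x<1$. At $x=ag/(1\pm2\delta)$, this bound is at most $ag/(1\pm\delta)$.

Set $\bar G=\sum_{k=0}^{n-1}\bar g(X_{kh})$. Integrating out the $\eta_k$ and using $w(X_0)/w(X_{nh})\le2$, we obtain
$$\mathbb E\exp\Big(a\Big(\frac G{1\pm2\delta}-\bar G\Big)\Big)\le2 .$$
Now use $x_+\le e^{|a|x}/|a|$, together with $(1+2\delta)(1+\delta)\le1+4\delta$ and $(1-2\delta)(1-\delta)\ge1-4\delta$. This gives
$$\mathbb E\big(|G-n|-4\delta n\big)_+\le5\frac B\delta e^{-\delta^2n/B}+3\,\mathbb E|\bar G-n| .$$
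We have $B/\delta\le n$ and $\int\mathbb E|\bar G-n|\,d\nu\le2n\beta((m+1)h)$. Consequently,
$$\int\mathbb E\big(|G(z)-n|-4\delta n\big)_+\,\nu(dz)\le\varepsilon/4. \tag{4.2}$$

*Step 3: counting points.* Conditionally on the first $n$ steps, the unused points form a Poisson process above the graph of $G$. The expected number of unused points below height $t$ is therefore $\mathbb E\int(t-G)_+d\nu$. Exactly $n$ points are used, and $\mathbb E\int G\,d\nu=n$. So the expected number of used points above height $t$ is
$$n-t+\mathbb E\int(t-G)_+d\nu=\mathbb E\int(G-t)_+d\nu .$$
By (4.2), with probability at least $1-\varepsilon/4$, every point below $(1-4\delta)n$ is used and no point above $(1+4\delta)n$ is used.

Let $Y_1,Y_2,\dots$ be the first coordinates of the points of $\Pi$, ordered by height. They are i.i.d. with law $\nu$. By Poisson tail bounds and (4.1), with probability at least $1-\varepsilon/2$, at least $(1-5\delta)n$ points lie below the first level and at most $(1+5\delta)n$ lie below the second. The claim follows. ∎

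## 5 Auxiliary results and proofs

### 5.1 Control of the empirical Fisher information

We use the following result for independent data [BDJR21, Theorem 1.1]. There are absolute constants $a_0,a_1,a_2>0$ with this property. Let $Y,Y_1,\dots,Y_n$ be i.i.d. in $[-1,1]^p$, let $\mathcal T\subset\{\|v\|_1\le\sqrt s\}$, and let $\delta\in(0,a_0)$. If $n\ge a_1\delta^{-2}s\log(ep)\log^2(s/\delta)$, then with probability at least $1-2e^{-\delta^2n/s}$,
$$\sup_{v\in\mathcal T}\Big|\frac1n\sum_{k=1}^n\langle Y_k,v\rangle^2-\mathbb E\langle Y,v\rangle^2\Big|\le a_2\,\delta\Big(1+\sup_{v\in\mathcal T}\mathbb E\langle Y,v\rangle^2\Big). \tag{5.1}$$

**Proposition 5.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. Let $\delta\in(0,1]$, $\varepsilon\in(0,1/2]$ and $\ell=\log(N/(\delta\varepsilon))$. If $t\ge c\,\tau\delta^{-2}N^{1-2/r}\ell^2$, then $\widehat C=t^{-1}\int_0^t\Phi^\star\Phi(X_u)\,du$ satisfies*
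$$\mathbb P\big([\widehat C-C_\infty]>\delta\big)\le\varepsilon .$$

*Proof.* Put
$$\delta'=\delta/c_3,\qquad\varepsilon'=\varepsilon\delta'/s,\qquad n=\lceil c_4\delta'^{-2}N\ell^2\rceil,\qquad h=t/n .$$
The constants $c_3$, $c_4$ and $c$ are chosen large, in this order. Then $\tau/h\le N^{2/r}$, so $(1\vee\tau/h)^{r/2}\le N$. Since $\log(2n/\varepsilon')\lesssim\ell+\log c_4$, condition (4.1) holds with parameters $\delta'$ and $\varepsilon'/2$. Likewise, (5.1) applies with parameter $\delta'$ to the sample sizes $\lfloor(1\pm5\delta')n\rfloor$, each with failure probability at most $\varepsilon'/4$.

Fix a row $i$ with $L_i>0$, and let
$$q_i(v)=\mu(\langle R_i,v\rangle^2)+L_i^2\|v\|_1^2/s .$$
Apply (5.1) to the law of $R_i/L_i$ and the set $\mathcal T=\{q_i\le L_i^2\}$. Combine this with Theorem 4.1, homogeneity and stationarity. For each shift $u\in[0,h)$ we find that, with probability at least $1-\varepsilon'$,
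$$\Big|\frac1n\sum_{k=0}^{n-1}\langle R_i(X_{u+kh}),v\rangle^2-\mu(\langle R_i,v\rangle^2)\Big|\le a_3\,\delta'q_i(v)\quad\text{for all }v, \tag{5.2}$$
where $a_3$ is absolute. When (5.2) fails, its left side is still at most $L_i^2\|v\|_1^2$.

Let $\pi_i$ be the proportion of shifts for which (5.2) fails, and put $Z=\sum_iL_i^2\pi_i$. Then $\mathbb EZ\le A\varepsilon'$, so $Z\le A\delta'/s$ with probability at least $1-\varepsilon$.

By (1.2) and $(\mathcal A_3)$ we have $[C_\infty]\le A$, and hence $\sum_iq_i(v)\le2A\|v\|_\sharp^2$. Averaging over $u$ and summing over $i$ gives, on the event above,
$$|v^\star(\widehat C-C_\infty)v|\le2Aa_3\delta'\|v\|_\sharp^2+Z\|v\|_1^2\le A(2a_3+1)\delta'\|v\|_\sharp^2 .$$
Polarisation and the choice of $c_3$ complete the proof. ∎

### 5.2 Bounds for the martingale terms

The next lemma shows that every linear functional of the ideal error has the parametric size $T^{-1/2}$, with no factor depending on $s$.

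**Lemma 5.2.** *In the setting of the proof of Theorem 2.1, suppose the blocks are independent, and condition on a realisation of block $0$ in $\Omega_0$. Let $\Omega_J=\bigcap_{k\in J}\Omega_k$. For all $v\in\mathbb R^p$, $q\ge2$ and $|J|>M$,*
$$\big\|\mathbf 1_{\Omega_J}\,v^\star\operatorname{ave}_{k\in J}\epsilon_k\big\|_{L^q}\le c_5\sqrt{q/T}\,\|v\|_\sharp,\qquad\big\|\mathbf 1_{\Omega_J}\,v^\star\xi_J\big\|_{L^q}\le2c_5\sqrt{q/T}\,\|v\|_\sharp .$$

*Proof.* The variable $v^\star\epsilon_k$ is the terminal value of a continuous martingale with quadratic variation $v^\star C_kv/T_0$. On $\Omega_k$ this is at most $2A\|v\|_\sharp^2/T_0$. The exponential martingale therefore gives
$$\mathbb E\big[\mathbf 1_{\Omega_k}e^{av^\star\epsilon_k}\big]\le\exp\big(a^2A\|v\|_\sharp^2/T_0\big),\qquad a\in\mathbb R .$$
Multiply over $k\in J$, and use Chernoff's bound and $|J|T_0\ge T/4$. This yields
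$$\mathbb P\big(\Omega_J,\ |v^\star\operatorname{ave}_{k\in J}\epsilon_k|>x\big)\le2\exp\Big(-\frac{Tx^2}{16A\|v\|_\sharp^2}\Big),$$
which implies the first inequality.

We prove the second by induction on $|J|$, starting from $\xi_J=0$ for $|J|=M$. Write
$$v^\star D_kH\xi_{J\setminus k}=(HD_kv)^\star\xi_{J\setminus k}.$$
The pair $(HD_kv,\Omega_k)$ is determined by block $k$. The pair $(\xi_{J\setminus k},\Omega_{J\setminus k})$ is determined by the other blocks of $J$. Conditioning on block $k$, the induction hypothesis and (2.5) give
$$\big\|\mathbf 1_{\Omega_J}(HD_kv)^\star\xi_{J\setminus k}\big\|_{L^q}\le2c_5\sqrt{q/T}\cdot16A\delta\|v\|_\sharp\le c_5\sqrt{q/T}\,\|v\|_\sharp .$$
Minkowski's inequality, applied to (2.6), closes the induction. ∎

### 5.3 Stability of the weighted Lasso

The last lemma is a variant of the standard basic inequality for reweighted $\ell_1$ penalties; compare [Zh13].

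**Lemma 5.3.** *Let $D$ be positive semidefinite, with $v^\star Dv\ge\|v\|_2^2/(2A)$ on $\mathcal K$. Let $o$ be supported in $\mathcal S$, and let $w\in\{0,1\}^p$ differ from the indicator of $\mathcal S^c$ on a set $F$ with $|F|\le s$. Suppose that*
$$y-Do=\zeta+e,\qquad\zeta_{\mathcal S}=0,\qquad\|\zeta\|_\infty\le\lambda/2,\qquad\|e\|_\flat\le\lambda\sqrt s/4 .$$
*Then the program defining $\operatorname{Lasso}(D,y,w)$ has a minimiser, and every minimiser $\theta$ satisfies*
$$\|\theta-o\|_\sharp\le32A\big(2\|e\|_\flat+\lambda\sqrt{|F|}\big).$$

*Proof.* Let $a=2\|e\|_\flat+\lambda\sqrt{|F|}\le\frac32\lambda\sqrt s$. Passing from $o$ to $o+v$ changes the penalty by at least $\lambda\|v_{\mathcal S^c}\|_1-\lambda\|v_F\|_1$. Also $\|v\|_\sharp\le2\|v\|_2+s^{-1/2}\|v_{\mathcal S^c}\|_1$. The objective therefore changes by at least
$$\tfrac12v^\star Dv+\tfrac\lambda4\|v_{\mathcal S^c}\|_1-a\|v\|_2 .$$
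If this is not positive, then $\|v_{\mathcal S^c}\|_1\le6\sqrt s\|v\|_2$, so $v\in\mathcal K$. It follows that $\|v\|_2\le4Aa$ and $\|v\|_\sharp\le32Aa$. The sublevel set of the objective at $o$ is thus compact, and all its points satisfy the stated bound. ∎

## References

[APP24] C. Amorino, F. Pina, M. Podolskij. Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv preprint, 2024.

[BDJR21] S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* 53, 2021. arXiv:2005.06994.

[BIM10] J. Bento, M. Ibrahimi, A. Montanari. Learning networks of stochastic differential equations. *NIPS*, 2010.

[Ch18] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, 2018.

[CMP20] G. Ciołek, D. Marushkevych, M. Podolskij. On Dantzig and Lasso estimators of the drift in a high dimensional Ornstein–Uhlenbeck model. *Electron. J. Stat.* 14, 2020.

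[CMP25] G. Ciołek, D. Marushkevych, M. Podolskij. On Lasso estimator for the drift function in diffusion models. *Bernoulli* 31, 2025.

[CT16] J. Černý, A. Teixeira. Random walks on torus and random interlacements: macroscopic coupling and phase transition. *Ann. Appl. Probab.* 26, 2016.

[DGNT24] V. Divol, H. Guérin, D.-T. Nguyen, V. C. Tran. Measure estimation on a manifold explored by a diffusion process. arXiv:2410.11777.

[DJ26] N. Dexheimer, N. Jeszka. Sparse estimation for high-dimensional Lévy-driven Ornstein–Uhlenbeck processes from discrete observations. arXiv:2603.06176.

[DJM23] Y. Deshpande, A. Javanmard, M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *J. Amer. Statist. Assoc.* 118, 2023.

[DR07] A. Dalalyan, M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* 137, 2007.

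[FR13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[GM19] S. Gaïffas, G. Matulewicz. Sparse inference of the drift of a high-dimensional Ornstein–Uhlenbeck process. *J. Multivariate Anal.* 169, 2019.

[MPP25] D. Marushkevych, F. Pina, M. Podolskij. Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.

[Na58] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[Ni81] S. Nickell. Biases in dynamic models with fixed effects. *Econometrica* 49, 1981.

[PT15] S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* 17, 2015. arXiv:1212.1605.

[Ro08] J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[Wa09] M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 2009.

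[WZ23] F.-Y. Wang, J.-X. Zhu. Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. *Ann. Inst. Henri Poincaré Probab. Stat.* 59, 2023.

[YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

[Zh13] T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli* 19, 2013.

[Zo06] H. Zou. The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 2006.
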